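\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\n}{\mathcal N}
\newcommand{\tF}{\widetilde F}
\newcommand{\tU}{\widetilde U}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\sign}{sign}

\title{The Round Complexity of Approximating a Bethe Equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines, up to logarithmic factors, how many rounds of message passing are needed to find an approximate fixed-point of Belief Propagation (BP). For binary pairwise models with $n$ variables, maximum degree $\Delta$ and potentials in $[1/|\psi|,|\psi|]$, Shin (2011) showed that $(|\psi|+2)^{O(\Delta)}n^2\eps^{-4}\log^3(n/\eps)$ rounds suffice for relative error $\eps$ in every message.

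We give a deterministic algorithm that takes $\eps^{-1}\mathrm{polylog}(n|\psi|/\eps)$ rounds on every graph, whatever its degrees, and we show that this is optimal up to the logarithmic factor. The algorithm extends to all finite factor graphs with positive potentials. Its local computations take polynomial time for attractive models, but exponential time in general. We prove that they cannot be made polynomial: unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm lowers the exponent of $n$ in Shin's bound below one, even for $\Delta=3$. A second algorithm attains the exponent one with one-bit messages. For bounded potentials its total work is $O(\eps^{-2})$ operations per edge.
\end{abstract}

\section{Introduction}

A graphical model describes a joint distribution of many variables by local potential functions. Its marginals and its partition function are hard to compute. In coding, vision and statistical physics one therefore often uses the estimates given by Belief Propagation (BP) \cite{Pearl} and by the Bethe approximation. Yedidia, Freeman and Weiss \cite{YFW} showed that the two methods rest on the same equation: the fixed-points of the BP update $f$ correspond to the stationary points of the Bethe free energy. Much of the attraction of BP is that it is local, since in each round a node talks only to its neighbors. Its weakness is that it may never converge.

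Call a vector $m$ of messages an $\eps$-approximate BP fixed-point if every coordinate of $m$ is within a factor $1\pm\eps$ of the same coordinate of $f(m)$. Shin \cite[Theorem 2]{Shin} gave a message-passing algorithm that finds such a vector in any binary pairwise model within
\begin{equation}\label{eq:shin}
(|\psi|+2)^{O(\Delta)}\,n^2\,\eps^{-4}\log^3(n/\eps)
\end{equation}
rounds. Here $n$ is the number of nodes, $\Delta$ is the maximum degree, and the potentials lie in $[1/|\psi|,|\psi|]$. This settles polynomial-time solvability for sparse models with bounded potentials. But \eqref{eq:shin} exceeds the diameter of the graph, so it leaves open whether the problem is local at all.
\begin{itemize}
\item[$\mathcal Q$.] How many rounds are needed to find an $\eps$-approximate BP fixed-point? Can the number be far below $n$, with no assumption on the graph or on the signs and strengths of the interactions?
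\end{itemize}

Convergent alternatives to BP have been designed by Welling and Teh \cite{WT}, by Yuille \cite{Yuille}, and recently by Khoo, Tang and Toh \cite{KTT}. Weller and Jebara \cite{WJ13,WJ14} approximate the optimal Bethe value of attractive models in polynomial time by a centralized algorithm. For ferromagnetic models whose fields all have the same sign, Koehler \cite{Koehler} shows that BP approximates the Bethe free energy per node in a number of rounds that is independent of $n$ on sparse graphs. That is a guarantee on an average over the nodes, whereas $\mathcal Q$ asks for accuracy on every edge at once.

The closest result comes from distributed computing. Balliu et al.\ \cite{Balliu} showed that locally optimal solutions of potential problems with finitely many labels, such as locally optimal cuts, can be found in polylogarithmically many rounds on graphs of bounded degree. Applied to a discretized Bethe free energy, their theorem gives such a bound when $\Delta$, $|\psi|$ and $\eps$ are all constants. We know of no earlier sublinear bound for general models of unbounded degree.

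\subsection{Our Contribution}

We answer $\mathcal Q$ in three parts. Let $J=O(\log(2|\psi|))$ be the interaction strength, defined in Section \ref{sec:model}. The notation $\widetilde O$ hides powers of $\log\log n$.
\begin{itemize}
\item[$\mathcal A_1$.] On every graph, a deterministic algorithm finds an $\eps$-approximate BP fixed-point in
\[
\eps^{-1}J\,\bigl(J+\log(n/\eps)\bigr)\cdot\widetilde O(\log^3 n)
\]
rounds (Theorem \ref{thm:main}). For $\eps\le1/5$ and $J\ge4\ln(1/\eps)$, every algorithm needs $\Omega(\eps^{-1}J\log n)$ rounds (Theorem \ref{thm:tree}).
\end{itemize}
Compared with \eqref{eq:shin}, the degree has disappeared, the dependence on $n$ and $|\psi|$ is polylogarithmic, and $\eps^{-4}$ has become $\eps^{-1}$. Unlike Shin's algorithm, this one uses long messages and, in general, exhaustive search within a neighborhood. The other two parts describe what is possible in polynomial time.
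\begin{itemize}
\item[$\mathcal A_2$.] For attractive models with arbitrary fields, $\eps^{-1}\mathrm{polylog}(n|\psi|/\eps)$ rounds suffice with polynomial-time nodes (Theorem \ref{thm:attr}). For every model with edge set $E$, there is an algorithm with one-bit messages whose number of rounds and \emph{total} number of operations are both $O(|\psi|^4J\,|E|\,\eps^{-2})$ (Theorem \ref{thm:linear}).
\item[$\mathcal A_3$.] Unless $\mathrm{NP}=\mathrm{RP}$, no algorithm with polynomial-time nodes takes $n^{1-c}(|\psi|/\eps)^{O(1)}$ rounds for a constant $c>0$, even when $\Delta=3$ (Theorem \ref{thm:hard}).
\end{itemize}
Thus the best exponent of $n$ in a bound of the form \eqref{eq:shin} is zero for unrestricted nodes. For polynomial-time nodes it is one, assuming $\mathrm{NP}\ne\mathrm{RP}$.

We now outline the proofs. Like Shin, we use the Bethe function $F^*$ of the node marginals, which is due to Welling and Teh \cite{WT}. Shin makes every partial derivative of $F^*$ of order $\eps$. We observe that an error of order $\eps d_v$ can be tolerated at a node of degree $d_v$, because the node can divide it among its incoming messages. This makes the degree-weighted $\ell_1$ norm the natural one. In that norm the interaction part of $F^*$ is $J$-Lipschitz on every graph.

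The obstacle to a fast algorithm is that repairing one node may upset the next, and such a cascade can cross the whole graph. We therefore maintain a stronger property than stationarity. No change of the nodes processed so far, however large, may gain more than $\lambda$ per unit of distance. When new nodes are added, we restore the property with a slightly larger $\lambda$ by a penalized maximization, as in Ekeland's variational principle \cite{Ekeland}. The key lemma shows that the resulting change decays exponentially away from the new nodes. The idea of optimizing inside clusters while raising an improvement threshold is from \cite{Balliu}. Our weighted norm and decay estimate give the dependence on $\Delta$, $|\psi|$ and $\eps$. In particular, the mesh of the discretization enters only through its logarithm.

For $\mathcal A_3$ we build a long chain of copies of a uniquely satisfiable formula and plant the solution at one end. Every approximate fixed-point must carry it to the other end. A fast algorithm has to produce it there without seeing it. The construction is inspired by the decoding waves of spatially coupled codes \cite{KRU}.

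\subsection{Organization}

Section \ref{sec:model} sets up the problem and reduces it to a condition on a grid. Section \ref{sec:alg} contains the algorithms for binary models, and Section \ref{sec:nonbinary} treats general factor graphs. The lower bounds are in Section \ref{sec:lower}. Two calculations are left to the appendices.

\section{Graphical Models}\label{sec:model}

Let $G=(V,E)$ be a graph on $n$ nodes, none of them isolated. Node $v$ has neighborhood $\n(v)$ and degree $d_v$. Positive potentials define the distribution
\[
p(x)\propto\prod_{v\in V}\psi_v(x_v)\prod_{(u,v)\in E}\psi_{u,v}(x_u,x_v),\qquad x\in\{0,1\}^V .
\]
We write $|\psi|$ for the largest value of any potential or of its reciprocal. Equivalently, $p(x)\propto\exp(\sum_v\theta_vx_v+\sum_{(u,v)}J_{uv}x_ux_v)$, where
\[
J_{uv}=\ln\frac{\psi_{u,v}(0,0)\psi_{u,v}(1,1)}{\psi_{u,v}(0,1)\psi_{u,v}(1,0)},\qquad
\theta_v=\ln\frac{\psi_v(1)}{\psi_v(0)}+\sum_{u\in\n(v)}\ln\frac{\psi_{u,v}(0,1)}{\psi_{u,v}(0,0)} .
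\]
Let $J$ be the least positive integer with $|J_{uv}|\le J$ on all edges, so that $J\le1+4\ln|\psi|$. The model is \emph{attractive} if all $J_{uv}\ge0$. Throughout, $0<\eps\le1/2$ and $\sigma(s)=1/(1+e^{-s})$. We write $\logit=\sigma^{-1}$, and $H$ denotes entropy.

Message passing takes place in the standard LOCAL model \cite{Linial}. Each node knows its own potential, those of its edges, a distinct $O(\log n)$-bit identifier, and the numbers $n,J,\eps$. In each round it may send a message to each neighbor. At the end, node $v$ outputs the BP messages directed to $v$. An algorithm is \emph{efficient} if, for rational inputs, the nodes run in time polynomial in $n$, $|\psi|$, $1/\eps$ and the input length.

\subsection{Belief Propagation}

In ratio form, the BP update along $u\to v$ is given by
\[
f_{u\to v}(x)=\frac{\psi_{u,v}(0,1)\psi_u(0)+\psi_{u,v}(1,1)\psi_u(1)\,x}{\psi_{u,v}(0,0)\psi_u(0)+\psi_{u,v}(1,0)\psi_u(1)\,x}.
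\]

\begin{definition}[\cite{Shin}]
Positive numbers $m_{u\to v}$ form an $\eps$-approximate BP fixed-point if, on every directed edge,
\[
\left|\frac{m_{u\to v}}{f_{u\to v}\bigl(\prod_{w\in\n(u)\setminus v}m_{w\to u}\bigr)}-1\right|\le\eps .
\]
\end{definition}

We call the logarithm of this ratio the \emph{defect} of $u\to v$. Defects of absolute value at most $2\eps/3$ give an $\eps$-approximate fixed-point. Conversely, such a fixed-point has defects of absolute value at most $2\eps$. Under the substitution
\begin{equation}\label{eq:subst}
m_{u\to v}=\frac{\psi_{u,v}(0,1)}{\psi_{u,v}(0,0)}\,e^{\nu_{u\to v}},
\end{equation}
the defect becomes
\begin{equation}\label{eq:defect}
\nu_{u\to v}-\varphi_{uv}\Bigl(\theta_u+\sum_{w\in\n(u)\setminus v}\nu_{w\to u}\Bigr),
\qquad \varphi_{uv}(s):=\ln\frac{1+e^{J_{uv}+s}}{1+e^s}.
\end{equation}
The function $\varphi_{uv}$ is $1$-Lipschitz, and its values lie between $0$ and $J_{uv}$.

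\subsection{Bethe Approximation}

For $y\in[0,1]^V$ define
\begin{align*}
U_{uv}(y_u,y_v)&=\max_b\,\bigl[J_{uv}b_{11}+H(b)\bigr]-H(y_u)-H(y_v),\\
F^*(y)&=\sum_v\bigl[\theta_vy_v+H(y_v)\bigr]+\sum_{(u,v)\in E}U_{uv}(y_u,y_v),
\end{align*}
where $b$ ranges over the distributions on $\{0,1\}^2$ with means $y_u,y_v$. Up to a constant, $-F^*$ is the Bethe free energy with the edge marginals optimized out. Put $\mu_{u\to v}=\partial U_{uv}/\partial y_v$. The next lemma collects facts that are essentially known \cite{WT,Shin,WJ13}. Appendix \ref{app:edge} gives a proof.

\begin{lemma}\label{lem:edge}
The function $U_{uv}$ vanishes when $y_uy_v=0$, and the following hold on $(0,1)^2$.
\begin{itemize}
\item[(a)] $\mu_{u\to v}=\varphi_{uv}(\logit y_u-\mu_{v\to u})$. Hence $\mu_{u\to v}$ and $U_{uv}$ lie between $0$ and $J_{uv}$.
\item[(b)] All second partial derivatives of $U_{uv}$ have absolute value at most $e^J$, and the mixed one has the sign of $J_{uv}$. Hence $\mu_{u\to v}$ extends to a Lipschitz function on $[0,1]^2$.
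\end{itemize}
\end{lemma}

Fix an integer $N$ between $32e^J/\eps$ and $64e^J/\eps$, and let
\[
\Gamma=\{0,1/N,\dots,1\},\qquad \|x\|=\sum_v d_v|x_v| .
\]
For $y\in\Gamma^V$ put $g_v=\theta_v+\sum_{u\in\n(v)}\mu_{u\to v}(y)$. Let $h_v$ be the point nearest to $g_v$ in the closed, possibly unbounded, interval $\{h\in\mathbb R:|\sigma(h)-y_v|\le1/N\}$. The \emph{residual} of $v$ is
\[
r_v=(g_v-h_v)/d_v .
\]
It serves as a partial derivative of $F^*$ per unit of degree, and it stays finite on the boundary of the cube.

\begin{lemma}\label{lem:res}
Let $y\in\Gamma^V$.
\begin{itemize}
\item[(a)] If $|r_v|\le\eps/4$ for all $v$, then the messages
\begin{equation}\label{eq:out}
\nu_{u\to v}=\mu_{u\to v}(y)-r_v
\end{equation}
have defects of absolute value at most $5\eps/8$.
\item[(b)] Let $W$ be a nonempty set of nodes with $|r_v|>\eps/5$. Obtain $y'$ from $y$ by adding $\sign(r_v)/N$ to $y_v$ for every $v\in W$. Then $y'\in\Gamma^V$ and $F^*(y')-F^*(y)>\frac\eps8\|y'-y\|$.
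\end{itemize}
\end{lemma}

The proof is in Appendix \ref{app:res}. By \eqref{eq:defect}, evaluating \eqref{eq:out} to within $\eps/(24n)$ keeps the defects within $2\eps/3$. So the output needs only finite precision.

\section{Algorithm for Computing BP Fixed-Points}\label{sec:alg}

The algorithm uses the following theorem of Ghaffari and Grunau \cite{GG}. In $\widetilde O(\log^2n)$ deterministic LOCAL rounds, any $n$-node graph can be partitioned into clusters of diameter $O(\log n)$, colored with $1,\dots,\chi$, so that distinct clusters of the same color are not adjacent. Here $\chi=O(\log n)$ is a bound known in advance.

Let $\tF$ be obtained from $F^*$ by replacing each node term and each edge term by a fixed table of rationals on the grid, with error at most $\eps/(64N)$ in each entry. We write $\tU_{uv}$ for the edge tables.

\medskip\noindent{\bf Algorithm A}\smallskip\hrule
\begin{itemize}
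\item[1.] Set $\delta=\eps/(16\chi)$ and $R=\lceil(2J/\delta)\ln(n^2N)\rceil$. Start from $y=0$.
\item[2.] Compute the above partition for the graph $G^{2R+1}$, which joins nodes at distance at most $2R+1$ in $G$.
\item[3.] For $i=1,\dots,\chi$, all clusters $K$ of color $i$ do the following in parallel. Let $B_K$ be the set of nodes of color at most $i$ within distance $R$ of $K$. Among the $z\in\Gamma^V$ that agree with $y$ outside $B_K$, find one maximizing
\[
\tF(z)-i\delta\,\|z-y\| .
\]
Replace $y$ by $z$ on $B_K$.
\item[4.] Output the messages given by \eqref{eq:out} and \eqref{eq:subst}.
\end{itemize}
\hrule\medskip

The maximization in Step 3 involves only $B_K$ and its neighbors. One node of $K$ collects these data, solves the finite problem and distributes the answer.

\begin{theorem}\label{thm:main}
For every binary pairwise model with positive potentials, Algorithm A outputs an $\eps$-approximate BP fixed-point after $\eps^{-1}J\,(J+\log(n/\eps))\cdot\widetilde O(\log^3n)$ rounds.
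\end{theorem}

\subsection{Proof of Theorem \ref{thm:main}}

Say that $y\in\Gamma^V$ is \emph{$\lambda$-stable on} $S\subseteq V$ if
\[
\tF(z)-\tF(y)\le\lambda\|z-y\|
\]
for every $z\in\Gamma^V$ that agrees with $y$ outside $S$. The following lemma is the heart of the proof.

\begin{lemma}\label{lem:key}
Let $y$ be $\lambda$-stable on $S$, where $\lambda\ge0$, and let $A\subseteq V$. Let $z$ maximize $\tF(z)-(\lambda+\delta)\|z-y\|$ among the points of $\Gamma^V$ that agree with $y$ outside $S\cup A$. Then
\begin{itemize}
\item[(a)] $z$ is $(\lambda+\delta)$-stable on $S\cup A$;
\item[(b)] $z_v=y_v$ whenever $\mathrm{dist}(v,A)>R$.
\end{itemize}
\end{lemma}

\begin{proof}
If $z'$ agrees with $z$ outside $S\cup A$, then maximality and the triangle inequality give
\[
\tF(z')-\tF(z)\le(\lambda+\delta)\bigl(\|z'-y\|-\|z-y\|\bigr)\le(\lambda+\delta)\|z'-z\| .
\]
This is (a).

For (b), we first note that on every edge
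\begin{equation}\label{eq:mixed}
\bigl|\tU_{uv}(z_u,z_v)-\tU_{uv}(z_u,y_v)-\tU_{uv}(y_u,z_v)+\tU_{uv}(y_u,y_v)\bigr|\le2J\,|z_v-y_v| .
\end{equation}
With $U_{uv}$ in place of $\tU_{uv}$, the expression is $\int_{y_v}^{z_v}[\mu_{u\to v}(z_u,t)-\mu_{u\to v}(y_u,t)]\,dt$. By Lemma \ref{lem:edge}(a) its absolute value is at most $J|z_v-y_v|$. Rounding adds nothing if $z_v=y_v$, and otherwise adds at most $\eps/(16N)\le|z_v-y_v|$. This proves \eqref{eq:mixed}.

Let $x=z-y$, and for $j\ge0$ let
\[
M_j=\sum_{v:\ \mathrm{dist}(v,A)>j}d_v|x_v| .
\]
Fix $j$ and write $x=x'+x''$, where $x''$ is the restriction of $x$ to the nodes at distance more than $j$ from $A$. Comparing $z$ with the competitor $y+x'$ gives
\[
\tF(y+x'+x'')-\tF(y+x')\ge(\lambda+\delta)M_j .
\]
Since $x''$ is supported in $S$, the stability of $y$ gives
\[
\tF(y+x'')-\tF(y)\le\lambda M_j .
\]
Subtract the second inequality from the first. On the left, all terms of $\tF$ cancel except those of edges $(u,v)$ with $u$ at distance $j$ and $v$ at distance $j+1$ from $A$. By \eqref{eq:mixed},
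\begin{equation}\label{eq:decay}
\delta M_j\le2J\sum_{v:\ \mathrm{dist}(v,A)=j+1}d_v|x_v|=2J\,(M_j-M_{j+1}).
\end{equation}
Hence $M_{j+1}\le(1-\frac{\delta}{2J})M_j$. As $M_0\le2|E|<n^2$, the choice of $R$ gives $M_R<1/N$. A nonzero term of $M_R$ is at least $1/N$, so $M_R=0$.
\end{proof}

Let $S_i$ be the set of nodes of color at most $i$. We claim that $y$ is $i\delta$-stable on $S_i$ after phase $i$ of Step 3. This is trivial for $i=0$, since $S_0$ is empty.

For the inductive step, apply Lemma \ref{lem:key} with $S=S_{i-1}$, $A=S_i\setminus S_{i-1}$ and $\lambda=(i-1)\delta$. By part (b), the maximum in that lemma does not change if $z$ may differ from $y$ only on $\bigcup_KB_K$, the union being over the clusters of color $i$. Two such clusters are at distance at least $2R+2$ in $G$. So the sets $B_K$ are disjoint and no edge joins two of them. The restricted problem therefore splits into the independent problems solved in Step 3. The new $y$ is thus a maximizer in the sense of Lemma \ref{lem:key}, and part (a) proves the claim.

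The final $y$ is $(\eps/16)$-stable on $V$. Suppose that $|r_v|>\eps/5$ for some $v$. By Lemma \ref{lem:res}(b), moving $v$ alone by one grid step would raise $\tF$ by more than
\[
\frac{\eps d_v}{8N}-2(d_v+1)\frac{\eps}{64N}\ge\frac{\eps}{16}\cdot\frac{d_v}{N},
\]
contrary to stability. So Lemma \ref{lem:res}(a) applies and the output is correct.

It remains to count rounds. One round on $G^{2R+1}$ takes $2R+1$ rounds on $G$, so Step 2 takes $R\cdot\widetilde O(\log^2n)$ rounds. Each of the $\chi$ phases takes $O(R\log n)$ rounds. Finally,
\[
R=O\bigl(\eps^{-1}J\,(J+\log(n/\eps))\log n\bigr).
\]
This proves Theorem \ref{thm:main}. \qed

\subsection{Modification to FPTAS}

For attractive models, Step 3 is a minimum cut problem. This property of the discretized Bethe function is the basis of \cite{WJ13,WJ14}, and the reduction to cuts is that of \cite{SF}.

\begin{theorem}\label{thm:attr}
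For attractive models, an efficient deterministic algorithm finds an $\eps$-approximate BP fixed-point in $\eps^{-1}J\,(J+\log(n/\eps))\log^{O(1)}n$ rounds.
\end{theorem}

\begin{proof}
In Step 2 use the deterministic algorithm of Rozho\v n and Ghaffari \cite{RG}, whose local steps take polynomial time. In $\log^{O(1)}n$ rounds it gives a partition of the same kind, with $O(\log n)$ colors and with distances $\log^{O(1)}n$ within each cluster.

By Lemma \ref{lem:edge}, $U_{uv}(i/N,j/N)=\sum_{i'\le i,\,j'\le j}c_{i'j'}$, where $c_{i'j'}\ge0$ is the integral of the mixed derivative over a grid cell. Define $\tU_{uv}$ by rounding each $c_{ij}$ to a nonnegative rational $\tilde c_{ij}$, with error at most $\eps/(64N^3)$. Encode $z_v$ by the bits $X_{v,i}=\mathbf 1[z_v\ge i/N]$. Any function of $z_v$ alone is affine in these bits, and $\tU_{uv}(z_u,z_v)=\sum_{i,j}\tilde c_{ij}X_{u,i}X_{v,j}$. So Step 3 maximizes an affine function plus products with nonnegative coefficients, subject to $X_{v,i}\ge X_{v,i+1}$. This is a minimum cut problem on at most $nN+2$ vertices, and $N=O(|\psi|^4/\eps)$.
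\end{proof}

For general models we apply Lemma \ref{lem:res}(b) directly.

\medskip\noindent{\bf Algorithm B}\smallskip\hrule
\begin{itemize}
\item[1.] Each node $v$ computes $\theta_v$ to within $1/4$. It sets $y_v=1$ if the result is positive and $y_v=0$ otherwise, and sends this bit to its neighbors.
\item[2.] In each round, $v$ holds an estimate $\hat r_v$ with $|\hat r_v-r_v|\le\eps/40$. If $|\hat r_v|>9\eps/40$, it adds $\sign(\hat r_v)/N$ to $y_v$ and sends the sign to its neighbors. Otherwise it sends nothing.
\item[3.] When no node moves, output the messages given by \eqref{eq:out} and \eqref{eq:subst}.
\end{itemize}
\hrule\medskip

As in \cite{Shin}, the stopping test is global. The nodes may instead wait for the number of rounds given below, computed from an upper bound on $|E|$.

\begin{theorem}\label{thm:linear}
For every binary pairwise model with positive potentials, Algorithm B outputs an $\eps$-approximate BP fixed-point. The number of rounds, the total number of bits sent and the total number of operations are all $O(Je^J|E|\,\eps^{-2})$.
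\end{theorem}

An operation here is an arithmetic operation, square root or logarithm at precision $O(\log(n|\psi|/\eps))$ bits.

\begin{proof}
A moving node has $|r_v|>\eps/5$ and moves in the direction of $r_v$. A resting node has $|r_v|\le\eps/4$. So the output is correct by Lemma \ref{lem:res}(a).

Initially each node term of $F^*$ is within $\ln2+1/4<1$ of its maximum, and each edge term is within $J$ of its maximum. Thus $F^*$ can rise by at most $n+J|E|\le3J|E|$ in total. By Lemma \ref{lem:res}(b), a round in which the set $W$ moves raises $F^*$ by at least $\frac{\eps}{8N}\sum_{v\in W}d_v$. The sum of $d_v$ over all moves is therefore at most $24JN|E|/\eps$. This bounds the rounds and the bits sent in Step 2.

Each node stores rounded values of its incoming $\mu_{u\to v}$ together with their sum. It refreshes a value only when an endpoint of that edge moves. One value requires solving a quadratic equation and taking a logarithm (Appendix \ref{app:edge}). So a move of $v$ causes $O(d_v)$ operations at $v$ and its neighbors together. The initialization and the output take $O(|E|)$ operations.
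\end{proof}

Since the output has $2|E|$ entries, the total work is optimal in its dependence on the graph.

\section{Extension to Non-Binary Graphical Models}\label{sec:nonbinary}

Now let $x_v\in\{0,\dots,q-1\}$ and $p(x)\propto\prod_ve^{\theta_v(x_v)}\prod_a\psi_a(x_a)$. Each factor $\psi_a$ is positive, involves at most $k$ variables and satisfies $\max\psi_a\le e^J\min\psi_a$, where $J\ge1$. Two variables are neighbors if they share a factor. Let $d_v\ge1$ be the number of factors containing $v$, and let $D=\sum_vd_v$. The nodes also know $k,q,D$.

Log-messages $\nu_{a\to v}$ are vectors in $\mathbb R^q$, taken modulo constants. The BP update of $\nu_{a\to v}$ is
\[
\varphi_{a\to v}(s)(x)=\ln\sum_{x_a:\,x_v=x}\psi_a(x_a)\prod_{u\in a\setminus v}e^{s_u(x_u)},
\qquad\text{at}\quad s_u=\theta_u+\sum_{a'\ni u,\ a'\ne a}\nu_{a'\to u}.
\]
Write $\osc$ for the largest entry of a vector minus its smallest. If $\osc(\nu_{a\to v}-\varphi_{a\to v}(s))\le\eps/2$ for all $a\ni v$, then every normalized message is entrywise within a factor $1\pm\eps$ of its normalized update. We again call such messages an $\eps$-approximate BP fixed-point.

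\begin{theorem}\label{thm:general}
For these models, a deterministic algorithm finds an $\eps$-approximate BP fixed-point in $k\,\eps^{-1}J\,(J+\log(kqD/\eps))\cdot\widetilde O(\log^3n)$ rounds.
\end{theorem}

\begin{proof}
Each $y_v$ is now a probability vector. Put
\[
U_a(y)=\max_b\bigl[\mathbb E_b\ln\psi_a+H(b)\bigr]-\sum_{v\in a}H(y_v),
\]
where $b$ ranges over the distributions of $x_a$ with marginals $y_v$. Let $F^*=\sum_v[\langle\theta_v,y_v\rangle+H(y_v)]+\sum_aU_a$.

\emph{Derivatives.} For positive $y$, exponential-family duality \cite[Chapter 3]{WJbook} shows that the maximizer has the form $b\propto\psi_a\prod_ve^{s_v(x_v)}$. It also shows that the gradient of $U_a$ in $y_v$ is $\mu_{a\to v}=\ln y_v-s_v$. Marginalizing $b$ gives, modulo constants,
\begin{equation}\label{eq:gen}
\mu_{a\to v}=\varphi_{a\to v}\bigl((\ln y_u-\mu_{a\to u})_u\bigr),\qquad\text{and hence}\quad\osc\mu_{a\to v}\le J .
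\end{equation}

In the coordinates $y_v(1),\dots,y_v(q-1)$, the Hessian of $U_a$ is $\Sigma_0^{-1}-\Sigma^{-1}$. Here $\Sigma$ is the covariance matrix under $b$ of the corresponding indicators, and $\Sigma_0\preceq I$ is its block diagonal part. With $B=\Sigma_0^{-1}(\Sigma-\Sigma_0)\Sigma_0^{-1}$ we have
\[
\Sigma_0^{-1}-\Sigma^{-1}=B-B\,\Sigma_0\Sigma^{-1}\Sigma_0\,B .
\]
The distribution $b$ is pointwise within a factor $e^{J}$ of a product distribution, so variances under the two agree within this factor. This gives $\Sigma\succeq e^{-2J}\Sigma_0$, and so $0\preceq\Sigma_0\Sigma^{-1}\Sigma_0\preceq e^{2J}I$. The diagonal blocks of $B$ vanish. Its $(u,v)$ block has entries $\rho(x,x')-\rho(x,0)-\rho(0,x')+\rho(0,0)$, where
\[
0\le\rho(x,x')=\frac{b(x_u=x,\,x_v=x')}{y_u(x)\,y_v(x')}\le e^{3J}.
\]
Hence for some $L=(kqe^J)^{O(1)}$ with $L\ge1$,
\[
\osc\bigl(\mu_{a\to v}(y)-\mu_{a\to v}(y')\bigr)\le L\max_{u\in a}\|y_u-y'_u\|_1 .
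\]
In particular $\mu$ extends continuously to the boundary.

\emph{Finding a stable point.} Set $\lambda=\eps/(18k)$ and $N=\lceil8q^2L/\lambda\rceil$. Use the grid of probability vectors with entries in $\frac1N\mathbb Z$, and the norm $\|x\|=\sum_vd_v\|x_v\|_1$. Round each term of $F^*$ to within $\lambda/(4N)$.

In the proof of Lemma \ref{lem:key}, a factor $a$ now survives the subtraction only if it meets the supports of both $x'$ and $x''$. Its nodes in the support of $x''$ are then at distance exactly $j+1$ from $A$. By \eqref{eq:gen} it contributes at most $J\sum_{v\in a}\|x''_v\|_1$ before rounding, and at most twice this after rounding. So \eqref{eq:decay} holds unchanged, with $M_0\le2D$. Run Steps 2 and 3 of Algorithm A from any grid point, with $\delta=\lambda/\chi$ and $R=\lceil(2J/\delta)\ln(2DN)\rceil$. In the stated number of rounds they produce a point $y$ that is $\lambda$-stable on $V$. In particular, moving mass $1/N$ between two states of $v$ raises $F^*$ by at most $3\lambda d_v/N$.

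\emph{Output.} At each $v$, relabel the states so that $y_v(0)$ is largest, and normalize $\theta_v$ and $\mu_{a\to v}$ to vanish at $0$. Let $g_v=\theta_v+\sum_a\mu_{a\to v}(y)$ and $h_v(0)=0$. For $x\ne0$, let $h_v(x)$ be the real number nearest to $g_v(x)$ subject to
\[
\frac{y_v(x)-1/N}{y_v(0)+1/N}\le e^{h_v(x)}\le\frac{y_v(x)+1/N}{y_v(0)-1/N}.
\]
Put $r_v=(g_v-h_v)/d_v$ and output $\nu_{a\to v}=\mu_{a\to v}(y)-r_v$.

If $r_v(x)>0$, the upper constraint is tight. The derivative of $F^*$ along the move of mass $1/N$ from $0$ to $x$ is then at least $d_v(r_v(x)-2L/N)$. If $r_v(x)<0$, the lower constraint is tight, so the reverse move is feasible and has derivative at least $d_v(|r_v(x)|-2L/N)$. Hence $|r_v(x)|\le3\lambda+2L/N\le4\lambda$.

Let $\hat y_v\propto e^{h_v}$. As $y_v(0)\ge1/q$, we have $|e^{h_v(x)}-y_v(x)/y_v(0)|\le4q/N$, and so $\|\hat y_v-y_v\|_1\le8q^2/N$. Therefore $\osc(\nu_{a\to v}-\mu_{a\to v}(\hat y))\le9\lambda$. The BP update is evaluated at $s_u=h_u-\nu_{a\to u}$, and $h_u=\ln\hat y_u$ modulo constants. Changing each $s_u$ by oscillation at most $9\lambda$ changes $\varphi_{a\to v}$ by oscillation at most $9(k-1)\lambda$. By \eqref{eq:gen} at $\hat y$, each message differs from its update by oscillation at most $9k\lambda=\eps/2$.
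\end{proof}

\section{Lower Bounds}\label{sec:lower}

We return to binary pairwise models. Both lower bounds hold even for randomized algorithms that succeed with probability $2/3$.

\begin{theorem}\label{thm:tree}
Let $\eps\le1/5$, and let $J\ge4\ln(1/\eps)$ be an integer. There are arbitrarily large trees of maximum degree three on which finding an $\eps$-approximate BP fixed-point takes $\Omega(\eps^{-1}J\log n)$ rounds.
\end{theorem}

\begin{theorem}\label{thm:hard}
Let $c,c'>0$. Suppose that an efficient algorithm finds an $\eps$-approximate BP fixed-point within $n^{1-c}(|\psi|/\eps)^{c'}$ rounds, for all $\eps$ and all models with $\Delta\le3$. Then $\mathrm{NP}=\mathrm{RP}$.
\end{theorem}

In both proofs $\psi_v(0)=1$ for all $v$. For $0<\kappa<1$, a \emph{$\kappa$-edge} has potential $1$ when its ends agree and $\kappa$ otherwise. The \emph{input} of $u\to v$ is $s=\ln\psi_u(1)+\sum_{w\in\n(u)\setminus v}\ln m_{w\to u}$. On a $\kappa$-edge, an $\eps$-approximate fixed-point satisfies
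\begin{equation}\label{eq:wire}
\bigl|\ln m_{u\to v}-(s-\zeta(s))\bigr|\le2\eps,\qquad \zeta(s):=\ln\frac{1+\kappa e^s}{1+\kappa e^{-s}}\le\kappa e^s .
\end{equation}
Both $\zeta(s)$ and $s-\zeta(s)$ are odd and increasing.

\subsection{Proof of Theorem \ref{thm:tree}}

Let $\kappa=e^{-J/2}$ and $\ell=\lfloor J/(24\eps)\rfloor\ge1$. Take a complete binary tree of depth $T$ and replace every edge by a path of $\ell$ $\kappa$-edges. Then $n\le2^{T+1}\ell$. Give every leaf the potential $\psi_v(1)=e^{J/4}$, and give the other nodes $\psi_v(1)=1$.

For $s\le J/4$ we have $\zeta(s)\le e^{-J/4}\le\eps$. By \eqref{eq:wire}, an edge whose input is at least such an $s$ has log-message at least $s-3\eps$. So a path with input at least $J/4$ delivers at least $J/8$. Two such paths meet at each branching node and restore an input of at least $J/4$. By induction, the log-messages into the root are positive. If the leaves have $\psi_v(1)=e^{-J/4}$ instead, they are negative.

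The root cannot distinguish the two models in fewer than $T\ell$ rounds. When $2^T\ge\ell$, this number is $\Omega(\eps^{-1}J\log n)$. \qed

\subsection{Proof of Theorem \ref{thm:hard}}

Call a point $y$ of the unit cube an \emph{$\eta$-KKT point} of a polynomial $P$ if, for every $i$,
\[
\partial_iP(y)>\eta\ \Longrightarrow\ y_i\ge1-\eta,\qquad\qquad
\partial_iP(y)<-\eta\ \Longrightarrow\ y_i\le\eta .
\]
We first show that BP can express this condition for any quadratic $P$.

\begin{lemma}\label{lem:emul}
Let $\Lambda\ge2$ be an integer and let $\eta\in(0,1)$. Let $P$ be a sum of monomials of degree one or two, with coefficients in $[-\Lambda,\Lambda]$. Suppose that each variable occurs at most $\Lambda$ times, a square counting twice. Then there are an explicit model with $\Delta\le3$ and a number $\eps$, with $|\psi|$ and $1/\eps$ at most $(\Lambda/\eta)^{O(1)}$, such that:
\begin{itemize}
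\item[(a)] Each variable is represented by a cycle of $2\Lambda$ nodes. Two cycles are adjacent only if their variables share a monomial. A linear coefficient affects only a node potential on the cycle of its variable.
\item[(b)] In every $\eps$-approximate BP fixed-point, the BP marginals of the first nodes of the cycles form an $\eta$-KKT point of $P$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $\tau=\eta/(c_0\Lambda^4)$, where $c_0$ is a large absolute integer, and put $\eps=\tau^2$ and $\kappa=\tau^3$. The cycles consist of $\kappa$-edges. Each occurrence of a variable gets its own node, at an even position on the cycle. For a monomial $\beta y_i$, set $\psi_v(1)=1+\tau\beta$ at its node. For a monomial $\beta y_iy_j$, possibly with $i=j$, join its two nodes by an edge with $\psi_{u,v}(1,1)=1+\tau\beta$. All unspecified potential values are $1$.

Fix an $\eps$-approximate fixed-point. In this proof let $h_v=\ln\psi_v(1)+\sum_u\ln m_{u\to v}$, so that the BP marginal of $v$ is $\sigma(h_v)$. Let $g_v$ be $h_v$ minus the two log-messages that arrive along the cycle. Let $y_i$ be the marginal of the first node of cycle $i$. Implied constants below are absolute and do not depend on $c_0$.

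On the edge $(u,v)$ of a quadratic monomial, $g_v$ is within $2\eps$ of $\ln(1+\tau\beta\,\sigma(h_u-g_u))$. At the node of a linear monomial, $g_v=\ln(1+\tau\beta)$. At unused nodes $g_v=0$. Thus $g_v=O(\tau\Lambda)$ everywhere, and in the first two cases respectively
\begin{equation}\label{eq:g}
g_v=\tau\beta\,\sigma(h_u)+O(\tau^2\Lambda^2),\qquad\qquad g_v=\tau\beta+O(\tau^2\Lambda^2).
\end{equation}

Number the nodes of cycle $i$ in either direction. Let $p_j$ be the log-message into node $j$ from node $j-1$, and let $\zeta_j=\zeta(p_j+g_j)$. Since $|s-\zeta(s)|=|s|-|\zeta(s)|$, \eqref{eq:wire} gives
\begin{equation}\label{eq:cycle}
p_{j+1}=p_j+g_j-\zeta_j+O(\eps),\qquad\qquad |p_{j+1}|\le|p_j|+|g_j|-|\zeta_j|+2\eps .
\end{equation}
Summing the second relation around the cycle yields $\sum_j|\zeta_j|=O(\tau\Lambda^2)$. By the first, all $p_j$ then agree up to $O(\tau\Lambda^2)$. This holds in both directions, so on each cycle all $h_v$ agree up to $O(\tau\Lambda^2)$. Now sum the first relation of \eqref{eq:cycle} and use \eqref{eq:g}:
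\[
\sum_j\zeta_j=\sum_jg_j+O(\eps\Lambda)=\tau\,\partial_iP(y)+O(\tau^2\Lambda^4).
\]

Suppose that $\partial_iP(y)>\eta$. For large $c_0$ this sum is at least $\tau\eta/2$, so some $\zeta_j\ge\tau\eta/(4\Lambda)\ge\tau^2$. By \eqref{eq:wire}, $p_j+g_j\ge\ln(\tau^2/\kappa)=\ln(1/\tau)$. The same applies in the other direction. So every node of the cycle has
\[
h_v\ge2\ln(1/\tau)-O(\tau\Lambda^2)\ge\ln(1/\tau),
\]
and $y_i\ge1-\tau\ge1-\eta$. The case $\partial_iP(y)<-\eta$ is symmetric, because $\zeta$ is odd.
\end{proof}

Now take a CNF formula with at most three distinct literals per clause and exactly one satisfying assignment $x^*$. Add the clause $x_i\vee\bar x_i$ for every variable, and let $k$ be the resulting number of clauses. Put $M=2400k^3$ and $\eta=M^{-2}$.

We define a polynomial with $T$ layers. Layer $t$ has a variable $a_{t,i}$ for every $x_i$, a variable $z_t$, and a weight $w_{t,C,\alpha}$ for every literal $\alpha$ of every clause $C$. Write $a_t(x_i)=a_{t,i}$ and $a_t(\bar x_i)=1-a_{t,i}$. The vector $a_0$ is a constant, which we call the \emph{seed}. Let
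\[
P=\sum_{t=1}^T\Bigl[\frac{z_t}4-\sum_C\sum_{\alpha\in C}w_{t,C,\alpha}\bigl(1-a_t(\alpha)\bigr)-\frac M2\sum_C\Bigl(z_t-\sum_{\alpha\in C}w_{t,C,\alpha}\Bigr)^2-\frac12\|a_t-a_{t-1}\|_2^2\Bigr].
\]
The weights pull $a_t$ toward the literals that they select. The penalty lets them be large only if all clauses select a literal together.

\begin{lemma}\label{lem:chain}
If $a_0=x^*$, then every $\eta$-KKT point of $P$ has $\|a_t-x^*\|_\infty\le\eta$ for all $t\le T$.
\end{lemma}

\begin{proof}
Literals are called true or false according to $x^*$. In the first two steps we fix a layer and drop the index $t$. With $p_C=M(z-\sum_\alpha w_{C,\alpha})$,
\[
\frac{\partial P}{\partial z}=\frac14-\sum_Cp_C,\qquad\qquad
\frac{\partial P}{\partial w_{C,\alpha}}=p_C-\bigl(1-a(\alpha)\bigr).
\]
If $p_C<-\eta$, all weights of $C$ are at most $\eta$. Hence $p_C\ge-3M\eta$ in every case.

\emph{Step 1: false literals have weight at most $2/M$.}
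Suppose that $w_{C,\alpha}>2/M$. Then $z\ge2/M-3\eta\ge1/M>\eta$, so the KKT condition for $z$ gives $\sum_{C'}p_{C'}\le1/4+\eta$. Thus every clause $C'$ has $p_{C'}\le1/4+\eta+3kM\eta\le1/3$. Its total weight is $z-p_{C'}/M\ge2/(3M)>3\eta$, so it contains a literal of weight more than $\eta$. Any literal $\alpha'\in C'$ of weight more than $\eta$ satisfies $1-a(\alpha')\le p_{C'}+\eta<1/2$. So rounding $a$ satisfies every clause, and also satisfies $\alpha$. By uniqueness the rounded assignment is $x^*$, and $\alpha$ is true.

\emph{Step 2: if $\|a-x^*\|_\infty\le1/(10k)$, the true literal of each clause $x_i\vee\bar x_i$ has weight at least $1/2$.}
Every clause $C$ contains a true literal $\alpha$. Either $\partial P/\partial w_{C,\alpha}\le\eta$, and then $p_C\le1/(10k)+\eta$; or $w_{C,\alpha}\ge1-\eta$, and then $p_C\le M\eta$. In both cases $p_C\le1/(5k)$. Hence $\partial P/\partial z\ge1/20$, and so $z\ge1-\eta$. Every clause therefore has total weight at least $1-\eta-1/M$. The claim now follows from Step 1.

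\emph{Step 3: the distance from $x^*$ grows slowly.}
Fix $i$. Put $e_t=|a_{t,i}-x_i^*|$ for $0\le t\le T$, and $e_{T+1}=e_T$. Let $W_t^+$ and $W_t^-$ be the total weights in layer $t$ of the true and the false literal of variable $i$. For $1\le t\le T$, the derivative of $P$ in the direction of increasing $e_t$ is
\[
D_t=(e_{t+1}-2e_t+e_{t-1})+W_t^--W_t^+ .
\]
The KKT condition says that $e_t\le\eta$ or $D_t\ge-\eta$. By Step 1, $W_t^-\le2k/M$. In either case,
\[
e_{t+1}-2e_t+e_{t-1}\ge-\gamma,\qquad\gamma:=3k/M .
\]
Suppose that some increment $e_t-e_{t-1}$ equals $s>0$. The increment $j$ steps later is at least $s-j\gamma$. The last increment $e_{T+1}-e_T$ is zero, so the chain cannot end while $s-j\gamma>0$. As all $e_t$ lie in $[0,1]$,
\[
1\ge\sum_{j\ge0}\max\{s-j\gamma,0\}\ge\frac{s^2}{2\gamma}.
\]
So every increment is at most $\sqrt{2\gamma}=1/(20k)$.

\emph{Step 4: induction on $t$.}
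The claim holds for $t=0$. If it holds for $t-1$, Step 3 gives $\|a_t-x^*\|_\infty\le\eta+1/(20k)\le1/(10k)$. By Step 2, $W_t^+\ge1/2$ for every $i$. Since $e_{t+1}-e_t\le1/20$ and $e_{t-1}-e_t\le\eta$,
\[
D_t\le\frac1{20}+\eta+\frac{2k}M-\frac12<-\eta .
\]
Hence $e_t\le\eta$ for every $i$.
\end{proof}

We can now prove Theorem \ref{thm:hard}. Expand $P$ and drop its constant term. It satisfies the hypothesis of Lemma \ref{lem:emul} with $\Lambda=O(k^3)$, whatever $T$ is. The resulting model has rational potentials, $n=T\,k^{O(1)}$ and $|\psi|/\eps=k^{O(1)}$. We may therefore choose $T$ polynomial in $k$ so that the assumed algorithm takes fewer than $T-1$ rounds.

The seed occurs only in the linear monomials $a_{0,i}\,a_{1,i}$, which we keep even when their coefficient is zero. So it affects only node potentials in layer $1$, and it does not affect $n$, $J$ or $\eps$. Edges join only equal or consecutive layers. Consequently the outputs in layer $T$ have the same distribution for the seed $0$ as for the seed $x^*$.

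We can build the model with seed $0$ without knowing $x^*$, and simulate all its nodes in polynomial time. By Lemmas \ref{lem:emul} and \ref{lem:chain}, rounding the BP marginals that represent $a_T$ gives $x^*$ with probability at least $2/3$. So uniquely satisfiable 3-CNF formulas can be solved in randomized polynomial time. By the theorem of Valiant and Vazirani \cite{VV}, this implies $\mathrm{NP}=\mathrm{RP}$. \qed

\section{Conclusion}

An approximate Bethe equilibrium can be assembled from neighborhoods of radius $\eps^{-1}\mathrm{polylog}(n|\psi|/\eps)$ on any graph, without any decay of correlations. In general, what prevents fast message passing is the cost of the local computation. Two questions remain open. When $|\psi|$ and $1/\eps$ are polynomial in $n$, a factor $\widetilde O(\log^3n)$ separates Theorems \ref{thm:main} and \ref{thm:tree}. Also, the instances of Theorem \ref{thm:hard} let $|\psi|$ and $1/\eps$ grow as small powers of $n$, and we have not proved the same hardness when they are constants.

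\begin{thebibliography}{99}
\bibitem{Balliu} A. Balliu et al. Distributed algorithms for potential problems. arXiv preprint, 2025.
\bibitem{Ekeland} I. Ekeland. On the variational principle. \emph{J. Math. Anal. Appl.} 47, 1974.
\bibitem{GG} M. Ghaffari and C. Grunau. Near-optimal deterministic network decomposition and ruling set, and improved MIS. \emph{FOCS}, 2024.
\bibitem{KTT} Y. Khoo, T. Tang and K.-C. Toh. A Bregman ADMM for Bethe variational problem. arXiv:2502.04613, 2025.
\bibitem{Koehler} F. Koehler. Fast convergence of belief propagation to global optima: beyond correlation decay. \emph{NeurIPS}, 2019.
\bibitem{KRU} S. Kudekar, T. Richardson and R. Urbanke. Threshold saturation via spatial coupling: why convolutional LDPC ensembles perform so well over the BEC. \emph{IEEE Trans. Inform. Theory} 57, 2011.
\bibitem{Linial} N. Linial. Locality in distributed graph algorithms. \emph{SIAM J. Comput.} 21, 1992.
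\bibitem{Pearl} J. Pearl. \emph{Probabilistic Reasoning in Intelligent Systems}. Morgan Kaufmann, 1988.
\bibitem{RG} V. Rozho\v n and M. Ghaffari. Polylogarithmic-time deterministic network decomposition and distributed derandomization. \emph{STOC}, 2020.
\bibitem{SF} D. Schlesinger and B. Flach. Transforming an arbitrary minsum problem into a binary one. Technical report, TU Dresden, 2006.
\bibitem{Shin} J. Shin. The complexity of approximating a Bethe equilibrium. arXiv:1109.1724, 2011.
\bibitem{VV} L. Valiant and V. Vazirani. NP is as easy as detecting unique solutions. \emph{Theoret. Comput. Sci.} 47, 1986.
\bibitem{WJbook} M. Wainwright and M. Jordan. Graphical models, exponential families, and variational inference. \emph{Found. Trends Mach. Learn.} 1, 2008.
\bibitem{WJ13} A. Weller and T. Jebara. Bethe bounds and approximating the global optimum. arXiv:1301.0015, 2013.
\bibitem{WJ14} A. Weller and T. Jebara. Approximating the Bethe partition function. arXiv:1401.0044, 2014.
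\bibitem{WT} M. Welling and Y. W. Teh. Belief optimization for binary networks: a stable alternative to loopy belief propagation. \emph{UAI}, 2001.
\bibitem{YFW} J. Yedidia, W. Freeman and Y. Weiss. Constructing free-energy approximations and generalized belief propagation algorithms. \emph{IEEE Trans. Inform. Theory} 51, 2005.
\bibitem{Yuille} A. Yuille. CCCP algorithms to minimize the Bethe and Kikuchi free energies. \emph{Neural Comput.} 14, 2002.
\end{thebibliography}

\appendix

\section{Proof of Lemma \ref{lem:edge}}\label{app:edge}

The function $U_{uv}$ is continuous on $[0,1]^2$. If $y_uy_v=0$, the only feasible $b$ is a product distribution with $b_{11}=0$, so $U_{uv}=0$.

On $(0,1)^2$, the function $\max_b[J_{uv}b_{11}+H(b)]$ is minus the Legendre transform of $\ln(1+e^s+e^t+e^{J_{uv}+s+t})$. The maximizer is $b\propto e^{sx_u+tx_v+J_{uv}x_ux_v}$ for a unique pair $(s,t)$. The gradient is $-(s,t)$ and the Hessian is $-\Sigma^{-1}$, where $\Sigma$ is the covariance matrix of $(x_u,x_v)$ under $b$. Hence
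\[
\mu_{v\to u}=\logit y_u-s,\qquad\mu_{u\to v}=\logit y_v-t .
\]
Summing $b$ over $x_u$ gives $\logit y_v=t+\varphi_{uv}(s)$. This proves the identity in (a). The range of $U_{uv}$ follows by integrating $\mu_{u\to v}$ from $y_v=0$.

For (b), let $C=b_{00}b_{11}-b_{01}b_{10}$ be the covariance of $x_u$ and $x_v$. It has the sign of $J_{uv}$. Inverting $\Sigma$ gives
\[
\frac{\partial^2U_{uv}}{\partial y_u\partial y_v}=\frac C{\det\Sigma},\qquad\qquad
\frac{\partial^2U_{uv}}{\partial y_u^2}=-\frac{C}{y_u(1-y_u)}\cdot\frac C{\det\Sigma}.
\]
The quantity $C/(y_u(1-y_u))$ is a difference of two conditional probabilities, so it lies in $[-1,1]$. Moreover,
\[
\det\Sigma=b_{01}b_{10}(b_{00}+b_{11})+b_{00}b_{11}(b_{01}+b_{10})\ge\min\{b_{01}b_{10},\,b_{00}b_{11}\}.
\]
Since $b_{00}b_{11}=e^{J_{uv}}b_{01}b_{10}$, we get $|C|/\det\Sigma\le e^{|J_{uv}|}-1$. The variable $y_v$ is treated in the same way. \qed

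\medskip
To evaluate $\mu_{u\to v}$, solve $b_{00}b_{11}=e^{J_{uv}}b_{01}b_{10}$, which has degree at most two in $b_{11}$ once the means are fixed. Then use $t=\ln(b_{01}/b_{00})$. By (b), a boundary point may be replaced by a nearby interior point.

\section{Proof of Lemma \ref{lem:res}}\label{app:res}

By Lemma \ref{lem:edge}(b), for $p\in[0,1]^V$,
\begin{equation}\label{eq:lip}
\|p-y\|_\infty\le1/N\quad\Longrightarrow\quad|\mu_{u\to v}(p)-\mu_{u\to v}(y)|\le2e^J/N\le\eps/16 .
\end{equation}

(a) Put $\hat y_v=\sigma(h_v)\in(0,1)$. By \eqref{eq:lip},
\[
|\nu_{u\to v}-\mu_{u\to v}(\hat y)|\le\frac\eps4+\frac\eps{16}=\frac{5\eps}{16}.
\]
Also $\theta_u+\sum_{w\in\n(u)}\nu_{w\to u}=g_u-d_ur_u=h_u$. So the defect \eqref{eq:defect} equals $\nu_{u\to v}-\varphi_{uv}(\logit\hat y_u-\nu_{v\to u})$. By Lemma \ref{lem:edge}(a), this expression vanishes when $\nu$ is replaced by $\mu(\hat y)$. As $\varphi_{uv}$ is $1$-Lipschitz, the defect has absolute value at most $5\eps/8$.

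(b) Let $v\in W$ with $r_v>0$. Then $h_v$ is the right endpoint of its interval, so $\sigma(h_v)=y_v+1/N=y'_v<1$. At an interior point $p$ of the segment from $y$ to $y'$ we have $\logit p_v\le h_v$. By \eqref{eq:lip},
\[
\frac{\partial F^*}{\partial y_v}(p)=\theta_v-\logit p_v+\sum_{u\in\n(v)}\mu_{u\to v}(p)\ \ge\ d_v\Bigl(r_v-\frac\eps{16}\Bigr)\ >\ \frac{\eps d_v}8 .
\]
If $r_v<0$, then symmetrically $y'_v>0$ and the derivative is less than $-\eps d_v/8$. Integrating along the segment gives the claim. \qed

\end{document}
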